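\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\def\bB{\mathbb{B}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\NN{\mathcal{NN}}
\def\tx{\widetilde{x}}

\begin{document}

\title{Minimax Rates for Over-parameterized Shallow ReLU\\ Neural Networks by Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of a theorem of Yang and Zhou: least squares over norm-constrained shallow ReLU networks of any sufficiently large width attains the minimax rate, up to a factor $\log n$, on H\"older classes of smoothness $\alpha<(d+3)/2$ and on the variation space. One unbiased random rounding turns any wide network into a narrow one that obeys the same norm constraint, and the training loss grows only by the variance of the rounding. A union bound over narrow networks then finishes the proof. No chaining, local complexity or discrepancy theory is needed, and all approximation bounds used are proved here. The widths, rates and probability bounds are those of the original theorem, and the result for regularized least squares follows by convexity.
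\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random pair $(X,Y)$ in $\bR^d\times\bR$. Nonparametric regression asks for an estimate of $h(x)=\bE[Y|X=x]$, and least squares produces one by minimizing the training loss
\[
\cL_n(f):=\frac1n\sum_{i=1}^n (f(X_i)-Y_i)^2
\]
over a class of functions. For a class of neural networks with few parameters, the analysis is classical: one discretizes the parameters and takes a union bound \citep{gyorfi2002,schmidthieber2020}. The resulting error bound is useless once there are more parameters than samples.

\citet{yang2024} showed that a constraint on the weights can replace the constraint on their number. With $\sigma(t)=\max\{t,0\}$ and $\tx=(x^\intercal,1)^\intercal$, they considered the networks
\begin{equation}\label{network}
f_\theta(x)=\sum_{i=1}^N a_i\sigma(\tx\cdot w_i),\qquad \kappa(\theta):=\sum_{i=1}^N|a_i|\|w_i\|_2\le M,
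\end{equation}
where $\theta$ lists all $a_i\in\bR$ and $w_i\in\bR^{d+1}$. For every sufficiently large $N$, they obtained the rate $n^{-\frac{2\alpha}{d+2\alpha}}\log n$ on H\"older classes with $\alpha<(d+3)/2$, and the rate $n^{-\frac{d+3}{2d+3}}\log n$ on the variation space. Both powers of $n$ are optimal \citep{stone1982,parhi2023}. Their proof starts from a uniform approximation theorem that rests on geometric discrepancy theory \citep{matousek1996,siegel2025}. It converts this theorem into an entropy bound, and then, by chaining, into a bound on local complexities. The latter is used twice, in a fixed-design oracle inequality and in a localized uniform law of large numbers.

This paper shows that the classical union bound is enough. The obstacle to simply replacing a wide network $f$ by a narrow approximant $g$ is that an error of size $\delta$ can change the training loss by order $\delta$, while we can only afford $\delta^2$. But if $g$ is random with $\bE g=f$, then
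\begin{equation}\label{unbiased}
\bE\,\cL_n(g)=\cL_n(f)+\frac1n\sum_{i=1}^n\bE\,(g(X_i)-f(X_i))^2,
\end{equation}
where the data are held fixed. The first-order term has disappeared, which removes the need for chaining. Only a mean square error remains, which removes the need for discrepancy theory. Unbiased sampling is an old idea, and Section \ref{sec:discussion} credits the sources of each ingredient. Our contribution is to combine them into a pruning bound that has the optimal exponent for every design, and to derive the whole theorem from it. Apart from elementary calculus, convexity and probability, we use only Hoeffding's inequality, Fourier inversion and Plancherel's identity.

Section \ref{sec:variation} defines the function classes and states the pruning and approximation bounds. The rates of convergence are derived in Section \ref{sec:regression}. Earlier work is discussed in Section \ref{sec:discussion}, and Section \ref{sec:proofs} contains the three deferred proofs.

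\section{The Variation Space and Pruning}\label{sec:variation}

We work on the closed unit ball $\bB^d\subset\bR^d$, with supremum norm $\|\cdot\|_\infty$, and write $\bS^d$ for the unit sphere in $\bR^{d+1}$. The notation $a\lesssim b$ means that $a\le Cb$ for a constant $C$, and $a\asymp b$ means that this holds in both directions. Put $\sigma_v(x):=\sigma(\tx\cdot v)$. The variation norm \citep{bach2017} and its balls are
\[
\gamma(f):=\inf\Big\{|\tau|(\bS^d): f=\int_{\bS^d}\sigma_v\,d\tau(v)\text{ on }\bB^d\Big\},\qquad \cF_\sigma(M):=\{f:\gamma(f)\le M\},
\]
where $\tau$ ranges over finite signed Borel measures. Let $\NN(N,M)$ be the class of networks (\ref{network}). By homogeneity of $\sigma$, it consists of the sums $\sum_{i=1}^N a_i\sigma_{v_i}$ with $v_i\in\bS^d$ and $\sum_i|a_i|\le M$. It is therefore a subset of $\cF_\sigma(M)$, and it is compact in the supremum norm. The union $\bigcup_N\NN(N,M)$ is dense in $\cF_\sigma(M)$ in this norm: move the mass of $\tau$ to a fine finite net of $\bS^d$, and use $\|\sigma_u-\sigma_v\|_\infty\le\sqrt2\|u-v\|_2$.

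Our main tool is the following deterministic statement, proved in Subsection \ref{sec:proof pruning}.

\begin{theorem}[Pruning]\label{pruning}
There are constants $m_0$ and $C$, depending only on $d$, with the following property. Let $\mu$ be any probability measure on $\bB^d$, and let $(X_i,Y_i)_{i=1}^n$ be any points of $\bB^d\times\bR$. For every $M>0$, $f\in\cF_\sigma(M)$ and integer $m\ge m_0$, there is $g\in\NN(m,M)$ such that
\[
\cL_n(g)+\|g-f\|_{L^2(\mu)}^2\le \cL_n(f)+CM^2m^{-\frac{d+3}{d}}\log m.
\]
\end{theorem}

To define the H\"older class, write $\alpha=r+\beta$ with an integer $r\ge0$ and $\beta\in(0,1]$. The $C^{r,\beta}(\bR^d)$ norm of a function is the maximum of the supremum norms of its partial derivatives of order at most $r$ and the $\beta$-H\"older constants of those of order $r$. A function on $\bB^d$ belongs to $\cH^\alpha$ if the infimum of this norm over its extensions to $\bR^d$ is at most one. We need one known fact about this class, which involves no bound on the width. A short proof is included in Subsection \ref{sec:proof holder}.

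\begin{theorem}[\citealt{yang2025}]\label{holder}
Let $0<\alpha<(d+3)/2$. For every $h\in\cH^\alpha$ and $M>0$, there is $f\in\cF_\sigma(M)$ with $\|f-h\|_\infty\lesssim M^{-\frac{2\alpha}{d+3-2\alpha}}$, where the constant depends only on $d$ and $\alpha$.
\end{theorem}

\section{Nonparametric Regression}\label{sec:regression}

Our assumptions are those of \citet{yang2024}. The $n\ge2$ samples are independent copies of $(X,Y)$, where $X$ has an arbitrary distribution $\mu$ on $\bB^d$ and $|Y|\le B$. In particular, $|h|\le B$ holds $\mu$-almost everywhere. We write
\[
\cT_Bf:=\max\{-B,\min\{f,B\}\},\qquad \cE_n(f):=\cL_n(f)-\cL_n(h)
\]
for the truncation and the empirical excess loss. Constants may depend on $d$, $\alpha$, $B$ and the constants in the choice of tuning parameters, but not on $n$, the width or the distribution of $(X,Y)$.

\subsection{Least Squares}

The main theorem is the following \citep[Theorem 3]{yang2024}.

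\begin{theorem}\label{main}
Let $\widehat f_n$ minimize $\cL_n$ over $\NN(N_n,M_n)$. There are constants $c_1,c_2>0$ for which the following statements hold.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Suppose that $h\in\cH^\alpha$ with $0<\alpha<(d+3)/2$, that $M_n\asymp n^{\frac{d+3-2\alpha}{2d+4\alpha}}$, and that $N_n\gtrsim n^{\frac{d}{d+2\alpha}}$. Then, with probability at least $1-c_1\exp(-c_2n^{\frac{d}{d+2\alpha}}\log n)$,
\[
\|\cT_B\widehat f_n-h\|_{L^2(\mu)}^2\lesssim n^{-\frac{2\alpha}{d+2\alpha}}\log n.
\]
\item Suppose that $h\in\cF_\sigma(1)$, that $M_n=M\ge1$ is constant, and that $N_n\gtrsim n^{\frac{d}{2d+3}}$. Then, with probability at least $1-c_1\exp(-c_2n^{\frac{d}{2d+3}}\log n)$,
\[
\|\cT_B\widehat f_n-h\|_{L^2(\mu)}^2\lesssim n^{-\frac{d+3}{2d+3}}\log n.
\]
\end{enumerate}
\end{theorem}

The proof prunes twice: first an approximant of $h$, to find a feasible network with small training loss, and then the estimator itself. For the second step we use the standard union bound for narrow networks, proved in Subsection \ref{sec:proof narrow}.

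\begin{lemma}\label{narrow}
Let $1\le m\le n$ and $0<M\le n^2$. With probability at least $1-n^{-m}$,
\[
\|\cT_Bg-h\|_{L^2(\mu)}^2\le2\cE_n(g)+C\frac{m\log n}{n},\qquad\forall g\in\NN(m,M),
\]
where $C$ depends only on $d$ and $B$.
\end{lemma}

Pruning extends this inequality to networks of all widths.

\begin{proposition}\label{wide}
Let $m_0\le m\le n$ and $0<M\le n^2$. With probability at least $1-n^{-m}$,
\[
\|\cT_Bf-h\|_{L^2(\mu)}^2\le4\cE_n(f)+C\Big(M^2m^{-\frac{d+3}{d}}+\frac mn\Big)\log n,\qquad\forall f\in\cF_\sigma(M),
\]
where $C$ depends only on $d$ and $B$.
\end{proposition}

\begin{proof}
Fix a sample in the event of Lemma \ref{narrow}. Given $f$, take $g$ from Theorem \ref{pruning}. It depends on the sample, but the lemma covers all of $\NN(m,M)$. Since truncation is $1$-Lipschitz,
\begin{align*}
\|\cT_Bf-h\|_{L^2(\mu)}^2&\le2\|\cT_Bg-h\|_{L^2(\mu)}^2+2\|g-f\|_{L^2(\mu)}^2\\
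&\le4\big(\cE_n(g)+\|g-f\|_{L^2(\mu)}^2\big)+2C\frac{m\log n}{n}.
\end{align*}
Theorem \ref{pruning} bounds the bracket by $\cE_n(f)+CM^2m^{-\frac{d+3}{d}}\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In case (2), set $\alpha=(d+3)/2$, so that all exponents take the same form as in case (1). The error never exceeds $4B^2$, so we may assume that $n$ is large. Then $M_n\le n^2$, and there is an integer $m\asymp n^{\frac{d}{d+2\alpha}}$ with $m_0\le m\le\min\{N_n,n\}$. We have
\begin{equation}\label{balance}
M_n^2m^{-\frac{d+3}{d}}\asymp\frac mn\asymp n^{-\frac{2\alpha}{d+2\alpha}}.
\end{equation}
Put $\epsilon:=(m\log n)/n$. It suffices to bound the error by a constant times $\epsilon$, with probability at least $1-2n^{-m}$.

\textbf{Step 1.} There is a nonrandom $f^*\in\cF_\sigma(M_n)$ with $\delta:=\|f^*-h\|_\infty\lesssim\sqrt\epsilon$. In case (1) this is Theorem \ref{holder}, and in case (2) we take $f^*=h$. Expanding the squares gives
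\[
\cE_n(f^*)\le\delta^2+\frac1n\sum_{i=1}^n2(h(X_i)-Y_i)(f^*(X_i)-h(X_i)).
\]
The summands are independent, centered and bounded by $4B\delta$. By Hoeffding's inequality, $\cE_n(f^*)\le\delta^2+B\delta\sqrt{32\epsilon}\lesssim\epsilon$ with probability at least $1-e^{-n\epsilon}=1-n^{-m}$. On this event, Theorem \ref{pruning} and (\ref{balance}) provide
\begin{equation}\label{competitor}
g^*\in\NN(m,M_n)\subseteq\NN(N_n,M_n)\quad\text{with}\quad\cE_n(g^*)\lesssim\epsilon.
\end{equation}

\textbf{Step 2.} By minimality, $\cE_n(\widehat f_n)\le\cE_n(g^*)\lesssim\epsilon$. Since $\widehat f_n\in\cF_\sigma(M_n)$, Proposition \ref{wide} and (\ref{balance}) give $\|\cT_B\widehat f_n-h\|_{L^2(\mu)}^2\lesssim\epsilon$ outside a further event of probability at most $n^{-m}$.
\end{proof}

\subsection{Regularized Least Squares}

Now replace the constraint by a penalty, and consider any solution
\begin{equation}\label{penalized}
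\widehat\theta\in\argmin_{\theta\in\bR^{(d+2)N_n}}\cL_n(f_\theta)+\lambda_nP(\theta),\qquad\text{where }\ \gamma(f_\theta)\le P(\theta)\le\tfrac12\|\theta\|_2^2.
\end{equation}
This covers the four penalties in \citet[Theorem 9 and Corollary 12]{yang2024}: the norm $\gamma(f_\theta)$, its analogue defined with finitely supported measures, $\kappa(\theta)$, and $\frac12\|\theta\|_2^2$.

\begin{theorem}\label{regularized}
Let $h$ and $N_n$ be as in Theorem \ref{main}. Take $\lambda_n\asymp n^{-\frac{d+3+2\alpha}{2d+4\alpha}}\log n$ in case (1) and $\lambda_n\asymp n^{-\frac{d+3}{2d+3}}\log n$ in case (2). If $\widehat\theta$ solves (\ref{penalized}), then $\widehat f_n:=f_{\widehat\theta}$ satisfies the conclusions of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Keep $\alpha$, $m$ and $\epsilon$ from the previous proof and put $M_n=n^{\frac{d+3-2\alpha}{2d+4\alpha}}$, so that $\lambda_nM_n\asymp\epsilon$. Again we may assume that $n$ is large. We work on the event (\ref{competitor}). Rescaling its neurons so that $|a_i|=\|w_i\|_2$, we can represent $g^*$ by a parameter with $\frac12\|\theta\|_2^2\le M_n$. Hence the convex functional $J:=\cE_n+\lambda_n\gamma$ satisfies
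\[
\max\{J(\widehat f_n),J(g^*)\}\le\cE_n(g^*)+\lambda_nM_n\le C_1\epsilon.
\]
Let $A>1$ be a constant and $\rho:=2d/(2d+3)<1$. Apply Proposition \ref{wide} with radius $AM_n$ and width $\lceil A^\rho m\rceil$, which are admissible for large $n$. By (\ref{balance}) and the identity $2-\rho(d+3)/d=\rho$, with probability at least $1-n^{-m}$,
\begin{equation}\label{larger ball}
0\le\|\cT_Bf-h\|_{L^2(\mu)}^2\le4\big(\cE_n(f)+C_2A^\rho\epsilon\big),\qquad\forall f\in\cF_\sigma(AM_n).
\end{equation}
Neither $C_1$ nor $C_2$ depends on $A$. If $\gamma(f)=AM_n$, then $J(f)\ge A\lambda_nM_n-C_2A^\rho\epsilon$, and we fix $A$ so large that this exceeds $C_1\epsilon$. By convexity, the segment from $g^*$ to $\widehat f_n$ contains no such $f$. Since $\gamma$ is continuous on the segment and $\gamma(g^*)<AM_n$, it follows that $\gamma(\widehat f_n)<AM_n$. Now apply (\ref{larger ball}) to $\widehat f_n$, using $\cE_n(\widehat f_n)\le J(\widehat f_n)\le C_1\epsilon$.
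\end{proof}

\section{Discussions and Related Works}\label{sec:discussion}

\textit{Rates for wide networks.} The rates in Theorems \ref{main} and \ref{regularized} are due to \citet{yang2024}, following the result of \citet{parhi2023} for the variation space. \citet{liu2024} use metric entropy to obtain a slower rate with a better dependence on $d$. \citet{li2026} extend the method of Yang and Zhou to powers of the ReLU and to sub-Gaussian noise, using generic chaining and the theorem of \citet{siegel2025}. We know of no earlier proof of Theorem \ref{main} that works at a single scale. Our argument bypasses the local complexity bound of Yang and Zhou and the uniform approximation rate for finite width, and it does not reprove either of them.

\textit{Unbiased sampling in risk bounds.} Random sparsification of convex combinations is Maurey's method \citep{pisier1981}, and \citet{makovoz1996} improved it by stratification. Its use through (\ref{unbiased}) to analyze $\ell^1$-penalized least squares appears in \citet{huang2008} and \citet{klusowski2016}. The latter is the closest precedent for our statistical argument. For Lipschitz activations it gives the exponent $\frac12+\frac{1}{2(d+3)}$, which is smaller than the exponent $\frac{d+3}{2d+3}$ needed here. Related arguments are used for convex aggregation by \citet{lecue2013} and by \citet{peng2026}, who also samples both the competitor and the estimator. Lemma \ref{narrow} is of a standard type \citep[Chapter 11]{gyorfi2002}, and so is the segment argument in Theorem \ref{regularized} \citep[Chapter 6]{buhlmann2011}.

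\textit{Approximation by shallow networks.} The idea of replacing each piece of a measure on the sphere by a few random atoms with the same barycenter comes from the work of \citet{bourgain1988} on zonoids. \citet{matousek1996} and \citet{siegel2025} combine moment-preserving modifications with discrepancy theory to reach the optimal uniform error. For Lebesgue measure, the optimal $L^2$ rate is proved by \citet{siegelxu2024}, and norm-preserving compression in weighted variation spaces is studied by \citet{yangshi2026}. Nets that control both distances and sign changes, as in Lemma \ref{net} below, appear in \citet[Lemma 6]{matousek1996}. We build ours on the neurons and adapt it to the design. The sharp packing theorem of \citet{haussler1995} is unnecessary for this. The simple sampling argument of \citet{dudley1978} loses one logarithm, and the union bound costs that much anyway. Finally, \citet{yang2025} proved Theorem \ref{holder} with spherical harmonics. Our proof uses the Fourier computation of \citet{mao2024} and a standard dyadic decomposition.

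\section{Proofs}\label{sec:proofs}

It remains to prove Theorem \ref{pruning}, Theorem \ref{holder} and Lemma \ref{narrow}. The three proofs are independent of each other.

\subsection{Proof of Theorem \ref{pruning}}\label{sec:proof pruning}

For $v$ near $u$, the neuron $\sigma_v$ is almost linear in $v$. The remainder is
\[
r_{u,v}(x):=\sigma(\tx\cdot v)-(\tx\cdot v)\,\mathbf 1\{\tx\cdot u>0\}.
\]
Let $\sgn$ take values in $\{-1,0,1\}$. The remainder vanishes if $\sgn(\tx\cdot u)=\sgn(\tx\cdot v)$. Otherwise $(\tx\cdot u)(\tx\cdot v)\le0$, and so for every $c\ge0$,
\begin{equation}\label{remainder}
|r_{u,v}(x)|\le|\tx\cdot v|\le|\tx\cdot(v-cu)|\le\sqrt2\,\|v-cu\|_2.
\end{equation}

\begin{lemma}\label{net}
There is an integer $C_0=C_0(d)$ such that, for every probability measure $\nu$ on $\bB^d$ and every integer $k\ge2$, some set $U\subset\bS^d$ of at most $K:=C_0k^d$ points satisfies
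\[
\min_{u\in U}\|r_{u,v}\|_{L^2(\nu)}^2\lesssim k^{-3}\log k,\qquad\forall v\in\bS^d.
\]
The implied constant depends only on $d$.
\end{lemma}

\begin{proof}
Let $F_D(q)$ be the largest number of sign vectors that $q$ linear forms can take on $\bR^D$. We recall why $F_D(q)\lesssim q^{D-1}$. The points with prescribed signs of the first $q-1$ forms make up a convex set. The last form splits this set only if its kernel is a hyperplane meeting the set, and then into at most three parts. Thus $F_D(q)\le F_D(q-1)+2F_{D-1}(q-1)$, and the bound follows by induction from $F_1(q)\le3$ and $F_D(0)=1$.

Consider the $O(k)$ \emph{grid forms} $v\mapsto kv_i-lv_j$ on $\bR^{d+1}$, where $1\le i,j\le d+1$ and $l$ is an integer with $|l|\le k$. Choose $C_0$ so that these forms, together with any $k$ further forms, take at most $K=C_0k^d$ sign vectors. Call $u,v\in\bS^d$ \emph{close} if each grid form has the same sign at $u$ and $v$, and
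\[
\nu\{x:\sgn(\tx\cdot u)\ne\sgn(\tx\cdot v)\}\le p:=\frac{2\log(K+1)}{k}.
\]

Among any $K+1$ points, two are close. Suppose not, draw $x_1,\dots,x_k$ independently from $\nu$, and add the forms $v\mapsto\tx_i\cdot v$ to the grid forms. A given pair of our points has equal sign vectors with probability at most $e^{-kp}=(K+1)^{-2}$. Some draw therefore gives $K+1$ different sign vectors, a contradiction. Hence a maximal set $U$ with no two points close has at most $K$ elements, and every $v\in\bS^d$ is close to some $u\in U$.

For such a pair, choose $j$ with $|u_j|$ maximal. The grid forms show that $c:=v_j/u_j>0$, and that for each $i$ the ratios $u_i/u_j$ and $v_i/v_j$ lie in a common interval $[l/k,(l+1)/k]\subset[-1,1]$. Thus $|v_i-cu_i|\le|v_j|/k\le1/k$. By (\ref{remainder}), $\|r_{u,v}\|_{L^2(\nu)}^2\le2(d+1)k^{-2}p\lesssim k^{-3}\log k$.
\end{proof}

We turn to Theorem \ref{pruning}. Finite networks are dense in $\cF_\sigma(M)$ and $\NN(m,M)$ is compact, so it suffices to treat a finite sum
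\[
f=\sum_i\pm a_i\sigma_{v_i},\qquad v_i\in\bS^d,\quad a_i>0,\quad\sum_ia_i\le M.
\]
Set $m_0:=3(d+2)C_02^d$, and let $k\ge2$ be the largest integer for which $K=C_0k^d$ satisfies $3(d+2)K\le m$. Then $k\asymp m^{1/d}$. Apply Lemma \ref{net} to $\nu:=\frac12(\mu+\mu_n)$, where $\mu_n$ is the empirical measure of $X_1,\dots,X_n$, and assign to each $v_i$ a minimizing point $u\in U$.

\textbf{Grouping.} Sort the neurons into at most $2K$ classes according to their sign $\pm$ and their assigned point. Call $a_i$ the mass of the $i$th neuron. Cut each class of total mass $t$ into $\lceil tK/M\rceil$ groups of mass at most $M/K$, splitting a neuron into copies where necessary. This gives at most $3K$ groups.

\textbf{Rounding.} For a group $I$, the vector $(a_i)_{i\in I}$ belongs to the polytope
\[
\Big\{b\in[0,\infty)^I:\ \sum_{i\in I}b_i=\sum_{i\in I}a_i,\quad\sum_{i\in I}b_iv_i=\sum_{i\in I}a_iv_i\Big\}.
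\]
It is a convex combination of the vertices, that is, the mean of a random vertex $(b_i)_{i\in I}$. A vertex has at most $d+2$ nonzero coordinates, because there are only $d+2$ equations. Draw these vertices independently for the different groups, and put $g:=\sum_i\pm b_i\sigma_{v_i}$. Then $\bE g=f$. Moreover, $g$ has at most $3(d+2)K\le m$ neurons and the same total mass as $f$, so $g\in\NN(m,M)$.

\textbf{Variance.} Let $u$ be the point assigned to the group $I$. Since $\sum_{i\in I}(b_i-a_i)v_i=0$, the linear parts cancel, and the contribution of $I$ to $g-f$ is
\[
\Delta_I=\pm\sum_{i\in I}(b_i-a_i)\sigma_{v_i}=\pm\sum_{i\in I}(b_i-a_i)r_{u,v_i}.
\]
As $\sum_{i\in I}|b_i-a_i|\le2M/K$, the triangle inequality gives $\|\Delta_I\|_{L^2(\nu)}^2\lesssim(M/K)^2k^{-3}\log k$. The $\Delta_I$ are independent and centered, so
\[
\bE\|g-f\|_{L^2(\nu)}^2=\sum_I\bE\|\Delta_I\|_{L^2(\nu)}^2\lesssim\frac{M^2\log k}{Kk^3}\lesssim M^2m^{-\frac{d+3}{d}}\log m.
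\]
Finally, (\ref{unbiased}) shows that
\[
\bE\big[\cL_n(g)+\|g-f\|_{L^2(\mu)}^2\big]=\cL_n(f)+2\,\bE\|g-f\|_{L^2(\nu)}^2.
\]
Some realization of $g$ does at least as well as this mean. \qed

\subsection{Proof of Theorem \ref{holder}}\label{sec:proof holder}

Put $s:=(d+3)/2$. We first show that a real Schwartz function $g$ on $\bR^d$, whose Fourier transform $\widehat g$ is supported in the ball of radius $R\ge1$, satisfies
\begin{equation}\label{bandlimited}
\gamma(g)\lesssim R^{s}\|g\|_{L^2(\bR^d)}.
\end{equation}
Fourier inversion in polar coordinates (with counting measure on $\bS^0$ if $d=1$) gives
\[
g(x)=\int_{\bS^{d-1}}G_\omega(\omega\cdot x)\,d\omega,\qquad G_\omega(t):=(2\pi)^{-d}\,\mathrm{Re}\int_0^R\widehat g(z\omega)z^{d-1}e^{izt}\,dz.
\]
For $l=0,1,2$ and $0\le z\le R$ we have $z^{d-1+2l}\le R^{2s}$. Plancherel's identity on $\bR$, and then on $\bR^d$, yields
\[
\int_{\bS^{d-1}}\|G_\omega^{(l)}\|_{L^2(\bR)}^2\,d\omega\lesssim\int_{\bS^{d-1}}\int_0^R|\widehat g(z\omega)|^2z^{2d-2+2l}\,dz\,d\omega\lesssim R^{2s}\|g\|_{L^2(\bR^d)}^2.
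\]
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $x\in\bB^d$, Taylor's formula reads
\[
G_\omega(\omega\cdot x)=\int_{-2}^2(\chi G_\omega)''(t)\,\sigma(\omega\cdot x-t)\,dt.
\]
The weights $(\omega,-t)$ have norm at most $\sqrt5$, so $\gamma(g)\le\sqrt5\int_{\bS^{d-1}}\int_{-2}^2|(\chi G_\omega)''(t)|\,dt\,d\omega$. The Cauchy--Schwarz inequality now gives (\ref{bandlimited}).

By extending $h$ and multiplying by a smooth cutoff, we may assume that $h$ is supported in the ball of radius $2$ and that $\|h\|_{C^{r,\beta}(\bR^d)}\lesssim1$. Fix a real Schwartz function $\phi$ such that $\widehat\phi$ is supported in $\bB^d$ and equals $1$ near the origin. Then $\int\phi=1$ and all higher moments of $\phi$ vanish. For $j\ge0$, put
\[
h_j(x):=\int_{\bR^d}h(x-2^{-j}y)\phi(y)\,dy.
\]
The difference between $h(x-y)$ and its Taylor polynomial of degree $r$ about $x$ is $O(\|y\|_2^\alpha)$, and as a function of $x$ it vanishes outside two balls of radius $2$. The moment conditions and Minkowski's inequality therefore give
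\[
\|h_j-h\|_{L^\infty(\bR^d)}+\|h_j-h\|_{L^2(\bR^d)}\lesssim2^{-j\alpha}.
\]
Since $\widehat h_j$ is smooth and supported in the ball of radius $2^j$, we can apply (\ref{bandlimited}) to $h_0$ and to each $h_j-h_{j-1}$. As $\alpha<s$,
\[
\gamma(h_J)\le\gamma(h_0)+\sum_{j=1}^J\gamma(h_j-h_{j-1})\le C2^{J(s-\alpha)}.
\]
If $M\ge C$, take the largest $J$ with $C2^{J(s-\alpha)}\le M$. Then $f=h_J$ belongs to $\cF_\sigma(M)$, and $\|f-h\|_\infty\lesssim2^{-J\alpha}\lesssim M^{-\alpha/(s-\alpha)}$, as required. If $M<C$, take $f=0$. \qed

\subsection{Proof of Lemma \ref{narrow}}\label{sec:proof narrow}

Fix a function $\psi$ with $|\psi|\le B$, and let
\[
W:=(\psi(X)-Y)^2-(h(X)-Y)^2=(\psi(X)-h(X))(\psi(X)+h(X)-2Y).
\]
Then $|W|\le4B^2$, $\bE W=\|\psi-h\|_{L^2(\mu)}^2$ and $\bE W^2\le16B^2\,\bE W$. With $\eta:=1/(32B^2)$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\bE e^{-\eta W}\le1-\eta\bE W/2\le e^{-\eta\bE W/2}$. Since $\cE_n(\psi)$ is the mean of $n$ independent copies of $W$, Markov's inequality shows that, for any $t>0$,
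\begin{equation}\label{single}
\|\psi-h\|_{L^2(\mu)}^2\le2\cE_n(\psi)+\frac{64B^2t}{n}
\end{equation}
with probability at least $1-e^{-t}$.

Every $g\in\NN(m,M)$ can be written as $\sum_{i=1}^m\pm\sigma(\tx\cdot w_i)$ with $\|w_i\|_2\le M\le n^2$. Round each coordinate of each $w_i$ toward zero to a multiple of $n^{-2}$. This changes $g$ by at most $m\sqrt{2(d+1)}\,n^{-2}\lesssim1/n$ in the supremum norm. The truncations of all the rounded networks form a nonrandom set $\cG$ with $|\cG|\le2^m(2n^4+1)^{(d+1)m}$. Take $t:=\log|\cG|+m\log n\lesssim m\log n$. With probability at least $1-n^{-m}$, inequality (\ref{single}) holds for every $\psi\in\cG$.

On this event, given $g$, choose $\psi\in\cG$ with $\|\psi-\cT_Bg\|_\infty\lesssim1/n$. Replacing $\psi$ by $\cT_Bg$ changes each side of (\ref{single}) by $O(B/n)$. Finally, $\cE_n(\cT_Bg)\le\cE_n(g)$ because $|Y_i|\le B$. \qed

\end{document}
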